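# Bruck's Iteration for Zeros of Maximal Monotone Mappings: Prescribed Parameters, Uniform Convexity and Superreflexivity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $E$ be a reflexive, strictly convex real Banach space with duality mapping $J$, and let $A$ be an everywhere defined maximal monotone mapping with a zero. We study the iteration $p_{n+1}=p_n-\lambda_na_n-\lambda_n\theta_n(p_n-u)$, where $x_n=J^{-1}p_n$, $a_n\in Ax_n$, $\theta_n\to0$ and $\sum\lambda_n=\infty$. Camara, Sene and Djitte proved strong convergence for bounded $A$, $u=p_1$ and small steps, when $E$ is uniformly convex and uniformly smooth. We remove the smoothness, weaken the parameter conditions, and prove two converses. If one choice of parameters works for all continuous monotone mappings with bounded range and a zero, then $E$ is superreflexive. If such a choice has nonincreasing steps and works for the anchor $u=0$, then $E$ has a uniformly convex subspace of finite codimension. When the parameters are instead computed from the iterates by an explicit rule, the iteration converges in every reflexive locally uniformly convex space, even for unbounded $A$.

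**Mathematics Subject Classification:** 47H05, 47J25, 46B20, 90C25

**Keywords:** Maximal monotone mapping, iterative regularization, strong convergence, uniform convexity, superreflexivity

## 1 Introduction

Let $E$ be a real Banach space of dimension at least two, with dual $E^*$. A mapping $A:E\to2^{E^*}$ is *monotone* if
$$\langle x-y,a-b\rangle\ge0\qquad\text{for all } a\in Ax,\ b\in Ay.$$
It is *maximal monotone* if it has no proper monotone extension, and *bounded* if it maps bounded sets to bounded sets. The basic example is the subdifferential of a continuous convex function, whose zeros are the minimizers of the function.

Bruck [5] showed that zeros can be approximated strongly in Hilbert spaces, without resolvents, by adding a vanishing regularization term to an explicit step. His scheme was developed further by Nevanlinna [17] and Reich [19]; see also [2]. Rates for Lipschitz mappings in Hilbert spaces are given in the recent paper [8]. In a smooth Banach space with normalized duality mapping $J$, the scheme reads
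$$x_{n+1}=J^{-1}\big(Jx_n-\lambda_nAx_n-\lambda_n\theta_n(Jx_n-Jx_1)\big),\qquad \lambda_n,\theta_n\in(0,1).\tag{1.1}$$
Mendy, Sene and Djitte [16] studied it in 2-uniformly convex, $q$-uniformly smooth spaces. Chidume and Idu [9] treated bounded maximal monotone mappings in all uniformly convex and uniformly smooth spaces. For the same class of spaces, Camara, Sene and Djitte [7] used the following conditions, where $\delta_E$ is the modulus of convexity and $M_0,K$ are suitable constants:

(i) $\theta_n\to0$ and $\sum\lambda_n\theta_n=\infty$;

(ii) $\delta_E^{-1}(M_0\lambda_n)=o(\theta_n)$;

(iii) $K(\theta_{n-1}/\theta_n-1)\in(0,1)$ and $\delta_E^{-1}\big(K(\theta_{n-1}/\theta_n-1)\big)=o(\lambda_n\theta_n)$.

**Theorem 1.1** (Camara, Sene and Djitte [7]) *Suppose that $E$ is uniformly convex and uniformly smooth, that $A:E\to E^*$ is bounded, maximal monotone and has a zero, and that (i)–(iii) hold. For suitable $M_0,\gamma_0>0$, the restriction $\delta_E^{-1}(M_0\lambda_n)\le\gamma_0\theta_n$, $n\ge1$, makes (1.1) converge strongly to a zero of $A$.*

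This paper asks how far the class of spaces can be enlarged. As in Bruck's scheme, we allow any anchor $u\in E^*$ in place of $Jx_1$. Mappings are everywhere defined and have a zero, and parameters satisfy $\theta_n\to0$ and $\sum\lambda_n=\infty$. The answer has three parts.

1. Uniform convexity alone suffices for bounded multivalued mappings and small steps, under conditions weaker than (i)–(iii) (Theorem 3.3).
2. With parameters computed from the iterates, reflexivity and local uniform convexity suffice. Boundedness of $A$ and the smallness restriction are then unnecessary (Theorem 3.5).
3. With parameters prescribed independently of the mapping, little room remains beyond uniform convexity. In a reflexive, strictly convex space that is not superreflexive, every choice of parameters makes (1.1) diverge for the derivative of some Lipschitz convex $C^1$ function and some starting point. For nonincreasing steps and $u=0$, divergence already occurs if no closed subspace of finite codimension is uniformly convex (Theorem 3.6).

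The third part is the main contribution. Together with the first, it characterizes superreflexivity among reflexive spaces. For nonincreasing steps and arbitrary anchors, it also characterizes uniform convexity among reflexive, strictly convex Köthe function spaces on $[0,1]$ (Corollary 3.7).

The closest converse known to us concerns online learning. Srebro, Sridharan and Tewari [21] relate worst-case regret bounds to martingale type and uniformly convex functions. There the function may change at each step, and a uniform rate is required. Here there is a single function and no rate. Prescribing a trajectory and then fitting a smooth convex function to it is a known source of counterexamples; see Bolte and Pauwels [3] for the plane.

## 2 Preliminaries

The normalized duality mapping is
$$Jx=\{p\in E^*:\langle x,p\rangle=\|x\|^2=\|p\|^2\}.$$
If $E$ is reflexive and strictly convex, then $J^{-1}$ is single-valued and defined on all of $E^*$.

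The space $E$ is *locally uniformly convex* if, for unit vectors, $\|x+x_n\|\to2$ implies $x_n\to x$. It is *uniformly non-square* if, for some $\delta>0$, all unit vectors satisfy $\min\{\|x+y\|,\|x-y\|\}\le2-\delta$. It is *superreflexive* if and only if it has an equivalent uniformly convex norm [11]. Uniformly non-square spaces are superreflexive [11, 13].

We write
$$\rho(t)=\sup\Big\{\tfrac12(\|p+q\|+\|p-q\|)-1:\ \|p\|=1,\ \|q\|=t\Big\}$$
for the modulus of smoothness of $E^*$. Lindenstrauss' formula [14, Section 1.e] states that
$$\rho(t)=\sup_{0\le\varepsilon\le2}\{t\varepsilon/2-\delta_E(\varepsilon)\}.\tag{2.1}$$
In particular, $\rho(t)=o(t)$ as $t\to0$ if $E$ is uniformly convex. By Figiel [12], there is an absolute constant $C_F\geq 1$ such that
$$\rho(ct)\le C_Fc^2\rho(t)\qquad(c\ge1,\ t>0).\tag{2.2}$$

We use Alber's functional [2],
$$V(x,p)=\|x\|^2-2\langle x,p\rangle+\|p\|^2\ge(\|x\|-\|p\|)^2.$$
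For $p\in Jx$, $q\in Jy$, $z\in E$ and $p'\in E^*$, expansion gives
$$V(z,p')=V(z,p)+V(x,p')+2\langle x-z,p'-p\rangle,\tag{2.3}$$
$$V(x,q)+V(y,p)=2\langle x-y,p-q\rangle.\tag{2.4}$$

We also use the following standard facts [18, 20]. An everywhere defined monotone mapping is locally bounded. If it is single-valued and continuous, it is maximal monotone. If $E$ is reflexive and $A$ is maximal monotone, then $A+\theta J$ is onto for every $\theta>0$.

**Lemma 2.1** (Brøndsted and Rockafellar [4], applied to $\frac12\|\cdot\|^2$) *If $V(y,q)\le2\delta^2$ with $\delta>0$, there are $x\in E$ and $p\in Jx$ with $\|x-y\|\le\delta$ and $\|p-q\|\le\delta$.*

The next three lemmas are variants of known facts (compare [2, 6]). We prove them because $E$ is not assumed smooth.

**Lemma 2.2** *Let $E$ be reflexive and locally uniformly convex. If $p_n\in Jx_n$ and $V(x,p_n)\to0$, then $x_n\to x$. In particular, $J^{-1}$ is norm continuous.*

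**Proof.** We have $\|x_n\|\to\|x\|$ and $\langle x,p_n\rangle\to\|x\|^2$. The case $x=0$ is clear. Otherwise
$$\|x+x_n\|\ge\langle x+x_n,p_n\rangle/\|p_n\|\to2\|x\|,$$
so $x_n\to x$. Finally, $p_n\to p$ implies $V(J^{-1}p,p_n)\to0$. □

**Lemma 2.3** *If $p\in Jx$, $\|p\|\le R$, $\|d\|\le R$ and $0<\lambda\le1$, then $V(x,p-\lambda d)\le12C_FR^2\rho(\lambda)$.*

**Proof.** Put $s=\|p\|$. Since $V(x,p+\lambda d)\ge0$ and $t^2-s^2=2s(t-s)+(t-s)^2$,
$$V(x,p-\lambda d)\le\|p+\lambda d\|^2+\|p-\lambda d\|^2-2s^2\le4s^2\rho(\lambda R/s)+2\lambda^2R^2.$$
The first term on the right is absent if $s=0$, and otherwise is at most $4C_FR^2\rho(\lambda)$ by (2.2). For the second term, use $1\le\rho(2)\le4C_F\lambda^{-2}\rho(\lambda)$. □

**Lemma 2.4** *Let $E$ be reflexive and locally uniformly convex, let $A$ be maximal monotone with a zero, and let $u\in E^*$. Let $x^*$ be the unique minimizer of $V(\cdot,u)$ on the closed convex set $A^{-1}(0)$. For each $\theta>0$ there are $y_\theta\in E$ and $q_\theta\in Jy_\theta$ with $\theta(u-q_\theta)\in Ay_\theta$. The family $\{y_\theta\}$ is bounded, and $y_\theta\to x^*$ as $\theta\to0$.*

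**Proof.** Existence follows from the surjectivity of $A+\theta J$. Monotonicity gives $\langle y_\theta-x^*,u-q_\theta\rangle\ge0$. Hence, by (2.3),
$$V(x^*,q_\theta)+V(y_\theta,u)\le V(x^*,u).$$
So $\{y_\theta\}$ is bounded and $\theta(u-q_\theta)\to0$. By maximality, every weak cluster point of $y_\theta$ as $\theta\to0$ is a zero of $A$. Weak lower semicontinuity gives $\liminf V(y_\theta,u)\ge V(x^*,u)$. Thus $V(x^*,q_\theta)\to0$, and Lemma 2.2 applies. □

The last lemma adapts Kuiper's construction of a smooth norm on $c_0$ (see [10]).

**Lemma 2.5** *Let $g_k:E\to[0,\infty)$, $k\ge1$, be convex $C^1$ functions with $g_k(0)=0$ and Lipschitz constants $l_k\to0$. Let $\{x_n\}\subset E$ satisfy $g_k(x_n)<g_n(x_n)$ for $k\ne n$. Suppose that, for each $k$, $g_k(x_n)=0$ for all large $n$. Then there is a convex $C^1$ function $f\ge0$ with $f(0)=0$ and $\sup\|df\|\le2\sup l_k$ that coincides with $g_n$ near $x_n$, for every $n$.*

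**Proof.** Choose $\nu_k\in(0,\frac12]$ such that $g_k(x_n)<(1-\nu_k)g_n(x_n)$ for all $n\ne k$. Put
$$\chi_k(t)=\nu_k^{-2}(t-1+\nu_k)_+^2,\qquad f(x)=\inf\Big\{s>0:\sum_k\chi_k\big(g_k(x)/s\big)\le1\Big\}.$$
Each $\chi_k$ is convex and nondecreasing, so the admissible pairs $(x,s)$ form a convex set. Hence $f$ is convex. Since $\chi_k=0$ on $[0,\frac12]$ and $\chi_k>1$ on $(1,\infty)$,
$$\sup_kg_k(x)\le f(x)\le2\sup_kg_k(x)\le2\|x\|\sup_kl_k.$$
By convexity, $f$ is Lipschitz with constant $2\sup l_k$.

Suppose that $f(x)>0$. Near $(x,f(x))$, only finitely many terms of the sum are nonzero. At that point the sum equals $1$ and has negative derivative in $s$. The implicit function theorem shows that $f$ is Fréchet differentiable at $x$.

If $f(x)=0$, every $g_k$ vanishes at $x$ together with its derivative. Since $l_k\to0$, we get $f(x+y)=o(\|y\|)$. So $f$ is Fréchet differentiable everywhere and, being convex, is $C^1$ [18].

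Finally, on a neighborhood of $x_n$ we have $g_k\le(1-\nu_k)g_n$ for all $k\ne n$, by continuity and because $l_k\to0$. There the value $s=g_n(x)$ is admissible, so $f=g_n$. □

## 3 Main results

In this section $E$ is reflexive and strictly convex. The mapping $A:E\to2^{E^*}$ is maximal monotone, everywhere defined, and has a zero. Given $x_1\in E$, $p_1\in Jx_1$, $u\in E^*$ and $\lambda_n,\theta_n\in(0,1)$, choose any $a_n\in Ax_n$ and set
$$d_n=a_n+\theta_n(p_n-u),\qquad p_{n+1}=p_n-\lambda_nd_n,\qquad x_{n+1}=J^{-1}p_{n+1}.\tag{3.1}$$
For smooth $E$, single-valued $A$ and $u=p_1$, this is (1.1). We write
$$\alpha_n=\lambda_n\theta_n,\qquad\beta_n=1-\alpha_n,\qquad\Delta_n=V(x_n,p_{n+1}),$$
and $x^*$ denotes the minimizer of $V(\cdot,u)$ on $A^{-1}(0)$. Consider the conditions

(C1) $\theta_n\to0$;

(C2) $|\log(\theta_n/\theta_{n+1})|\le K_0(\alpha_n+\alpha_{n+1})$ for some $K_0>0$ and all $n$;

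(C3) $\rho(\lambda_n)=o(\lambda_n\theta_n)$.

Conditions (C1) and (C2) imply $\sum\alpha_n=\infty$.

By (2.3), for every $y\in E$,
$$V(y,p_{n+1})=V(y,p_n)-2\lambda_n\langle x_n-y,d_n\rangle+\Delta_n.\tag{3.2}$$
Let $z\in A^{-1}(0)$. Then $\langle x_n-z,a_n\rangle\ge0$, and (2.3) gives $2\langle x_n-z,p_n-u\rangle\ge V(z,p_n)-V(z,u)$. Therefore
$$V(z,p_{n+1})\le\beta_nV(z,p_n)+\alpha_nV(z,u)+\Delta_n.\tag{3.3}$$

**Lemma 3.1** *The sequence $\{x_n\}$ is bounded if there are $\epsilon_n,\zeta_n\ge0$ such that*
$$\Delta_n\le(\epsilon_n\alpha_n+\zeta_n)(1+\|x_n\|^2),\qquad\epsilon_n\to0,\qquad\sum\zeta_n<\infty.\tag{3.4}$$

**Proof.** Fix a zero $z$. Put $W_n=1+V(z,p_n)$ and $W=1+V(z,u)$. There is $C$ with $1+\|x_n\|^2\le CW_n$. For large $n$, (3.3) gives
$$W_{n+1}\le(1-\alpha_n/2+C\zeta_n)W_n+\alpha_nW\le(1+C\zeta_n)\max\{W_n,2W\}.$$
Since $\prod(1+C\zeta_n)<\infty$, the sequence $\{W_n\}$ is bounded. □

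The next proof freezes the regularization parameter on blocks of indices, as Bruck [5] does.

**Lemma 3.2** *If $E$ is locally uniformly convex and (C1), (C2) and (3.4) hold, then $x_n\to x^*$.*

**Proof.** By Lemma 3.1, $\{x_n\}$ is bounded. Fix $0<t\le1/(4K_0)$, and choose $n_0$ with $\alpha_n\le t$ for $n\ge n_0$. Choose $n_0<n_1<\cdots$ such that
$$t\le\sum_{n_k\le n<n_{k+1}}\alpha_n\le2t.$$
For $n_k\le n<n_{k+1}$, condition (C2) gives $|\log(\theta_{n_k}/\theta_n)|\le4K_0t$. Hence $|\theta_{n_k}/\theta_n-1|\le8K_0t$.

Let $(y,q)$ be the pair of Lemma 2.4 for $\theta=\theta_{n_k}$. By monotonicity,
$$\langle x_n-y,d_n\rangle\ge\theta_n\langle x_n-y,p_n-q\rangle+(\theta_{n_k}-\theta_n)\langle x_n-y,u-q\rangle.$$
With (2.4) and (3.2), this gives
$$V(y,p_{n+1})-Ct\le\beta_n\big(V(y,p_n)-Ct\big)+\Delta_n\qquad(n_k\le n<n_{k+1}),$$
where $C$ does not depend on $t$, $k$ or $n$.

As $k\to\infty$, the sum of $\Delta_n$ over the $k$-th block tends to $0$ by (3.4). Also $\sup_n|V(y,p_n)-V(x^*,p_n)|\to0$ by Lemma 2.4. Hence $U_n=(V(x^*,p_n)-Ct)_+$ satisfies
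$$U_{n_{k+1}}\le e^{-t}U_{n_k}+o(1),\qquad\max_{n_k\le n\le n_{k+1}}U_n\le U_{n_k}+o(1).$$
So $U_n\to0$, that is, $\limsup V(x^*,p_n)\le Ct$. Let $t\to0$ and apply Lemma 2.2. □

**Theorem 3.3** *Let $E$ be uniformly convex and let (C1)–(C3) hold.*

*(a) If $A$ is bounded, there is $\gamma_0>0$, depending only on $A$, $p_1$ and $u$, such that $x_n\to x^*$ whenever $\rho(\lambda_n)\le\gamma_0\lambda_n\theta_n$ for all $n$.*

*(b) If $\|a\|\le C(1+\|x\|)$ for some $C$ and all $a\in Ax$, then $x_n\to x^*$ without any smallness restriction.*

**Proof.** In case (b), Lemma 2.3 and (C3) give (3.4), so Lemma 3.2 applies.

In case (a), fix a zero $z$ and put $r=\max\{V(z,p_1),V(z,u)+1\}$. Choose $R>0$ that bounds $\|p\|$ and $\|a\|+\|p-u\|$ whenever $V(z,p)\le r$ and $a\in AJ^{-1}p$. Put $\gamma_0=1/(12C_FR^2)$. If $V(z,p_n)\le r$, then $\Delta_n\le\alpha_n$ by Lemma 2.3, and (3.3) gives $V(z,p_{n+1})\le r$. By induction, $\{x_n\}$ and $\{d_n\}$ are bounded. Now Lemma 2.3 and (C3) again give (3.4), and Lemma 3.2 applies. □

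**Corollary 3.4** *Theorem 1.1 holds for (3.1) in every uniformly convex space, also for multivalued $A$, and the limit is $x^*$.*

**Proof.** Since $\delta_E(\varepsilon)\le\varepsilon$, condition (iii) gives
$$0<\log(\theta_{n-1}/\theta_n)\le\theta_{n-1}/\theta_n-1=o(\alpha_n),$$
which implies (C2). In (2.1), the terms with $\delta_E(\varepsilon)\ge t$ are nonpositive, so $\rho(t)\le t\delta_E^{-1}(t)/2$. With (2.2) we obtain $\rho(\lambda_n)\le C\lambda_n\delta_E^{-1}(M_0\lambda_n)$, where $C$ depends only on $M_0$. So (ii) implies (C3), and the smallness restriction of Theorem 1.1, with a suitable constant, implies that of Theorem 3.3(a). □

**Remark 1** Every uniformly convex space admits parameters that satisfy (C1)–(C3) and have nonincreasing steps. Take $\theta_1=\frac12$ and
$$\lambda_n=\max\{\lambda\in(0,\tfrac12]:\rho(\lambda)\le\lambda\theta_n^2\},\qquad\theta_{n+1}^{-1}=\theta_n^{-1}+\lambda_n.$$
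If $\theta_n$ were bounded away from $0$, then so would be $\lambda_n$, contradicting the second formula. This gives (C1), and then (C3). Condition (C2) follows from $\theta_n/\theta_{n+1}=1+\alpha_n$.

We next let the parameters depend on the iterates. Start from $\theta_1=\tau_1=\frac12$, and put
$$\lambda_n=\frac{\tau_n}{1+\|d_n\|},\qquad\frac1{\theta_{n+1}}=\frac1{\theta_n}+\lambda_n,\qquad\tau_{n+1}=\begin{cases}\tau_n&\text{if }\Delta_n\le\lambda_n\theta_n^2,\\ \tau_n/2&\text{otherwise.}\end{cases}\tag{3.5}$$
Normalized steps are customary in subgradient methods (see [1]). Rule (3.5) rejects no step, and uses one evaluation of $A$ and one of $J^{-1}$ per iteration.

**Theorem 3.5** *Let $E$ be reflexive and locally uniformly convex, and let $A$ be any everywhere defined maximal monotone mapping with a zero. Then the sequence given by (3.1) and (3.5) converges strongly to $x^*$.*

**Proof.** We have $\|p_{n+1}-p_n\|\le\tau_n\le1$. By (2.4),
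$$\Delta_n\le2\lambda_n\|d_n\|\,\|x_{n+1}-x_n\|\le2\tau_n(2\|x_n\|+1)\le4\tau_n(1+\|x_n\|^2).\tag{3.6}$$
Hence, in both cases of (3.5),
$$\Delta_n\le\big(\theta_n\alpha_n+8(\tau_n-\tau_{n+1})\big)(1+\|x_n\|^2).\tag{3.7}$$
Condition (C2) holds because $\theta_n/\theta_{n+1}=1+\alpha_n$. If $\sum\lambda_n=\infty$, then (C1) and (3.4) hold as well, and Lemma 3.2 finishes the proof.

Suppose that $\sum\lambda_n<\infty$. Then the first factor on the right of (3.7) is summable. By Lemma 3.1, $\{x_n\}$ is bounded, and so $\sum\Delta_n<\infty$.

Fix a zero $z$, and choose $r,R>0$ such that $A$ is bounded by $R$ on the closed ball $B(z,r)$. Testing monotonicity against the points of this ball gives
$$r\|a_n\|\le\langle x_n-z,a_n\rangle+R(\|x_n-z\|+r).$$
Thus $r\|d_n\|\le\langle x_n-z,d_n\rangle+C$ for some constant $C$. Multiplying by $\lambda_n$ and summing with the help of (3.2), we get $\sum\lambda_n\|d_n\|<\infty$.

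So $\{p_n\}$ converges in norm, and by Lemma 2.2 so does $\{x_n\}$. Local boundedness at the limit shows that $\{d_n\}$ is bounded. The first inequality in (3.6) now gives $\Delta_n=o(\lambda_n)$. On the other hand, $\theta_n$ is bounded away from $0$, because $\sum\lambda_n<\infty$. Hence $\tau_n$ is eventually constant and $\inf\lambda_n>0$, a contradiction. □

Every reflexive space has an equivalent locally uniformly convex norm [22], so Theorem 3.5 applies to all reflexive spaces after renorming. We now show that prescribed parameters cannot do the same.

**Theorem 3.6** *Let $E$ be reflexive and strictly convex. Let $\lambda_n,\theta_n\in(0,1)$ satisfy $\theta_n\to0$ and $\sum\lambda_n=\infty$. Let $0<\omega<1$, $0<\|x_1\|\le\omega\lambda_1/4$ and $p_1\in Jx_1$. Assume one of the following:*

*(a) no closed subspace of finite codimension in $E$ is uniformly non-square, and $u=p_1$ or $u=0$;*

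*(b) no closed subspace of finite codimension in $E$ is uniformly convex, $\sup_n\lambda_{n+1}/\lambda_n<\infty$, and $u=0$.*

*Then there is a convex $C^1$ function $f:E\to\mathbb R$, with minimum at $0$ and $\sup\|df\|\le\omega$, such that the sequence (3.1) for $A=df$ satisfies*
$$\liminf\|x_n\|=0,\qquad1\le\limsup\|x_n\|\le3.$$

**Proof.** We construct the trajectory first and the function afterwards. The recursion in (3.1) is equivalent to
$$a_n=\frac{\beta_np_n-p_{n+1}}{\lambda_n}+\theta_nu.\tag{3.8}$$

Let $N\ge2$ and $0<\varepsilon<1$, and let $F\subset E^*$ be finite. Consider $x_n\in E$, $p_n\in Jx_n$ and $b_n>0$ for $N\le n<N'$. Define $a_n$ by (3.8) with $p_{N'}=0$, and put $L_n(x)=\langle x,a_n\rangle-b_n$. We call these data an *$(N,\varepsilon,F)$-loop* if, for all indices in this range,

(L1) $\|p_N\|<\varepsilon$, $\ 1<\max\|p_n\|<3$, $\ \|a_n-\theta_nu\|<\varepsilon$, and $|\langle x_n,g\rangle|<\varepsilon$ for $g\in F$;

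(L2) $L_n(x_n)>|\langle x_n,u\rangle|$, and $L_n(x_n)>L_k(x_n)$ for $k\ne n$.

Steps 1–4 show that loops exist for all $N$, $\varepsilon$ and $F$. Step 5 joins infinitely many of them.

*Step 1: a finite-dimensional model.* List $F\cup\{u\}$ as $f_1=u,f_2,\dots,f_\nu$, and put $Y=\bigcap_j\ker f_j$. Given bounded sequences $\{\varphi_i\}$ and $\{\psi_i\}$ in $E^*$, to be chosen below, define $R_i:E\to\mathbb R^{\nu+2}$ by
$$R_ix=\big(\langle x,\varphi_i\rangle,\langle x,\psi_i\rangle,\langle x,f_1\rangle,\dots,\langle x,f_\nu\rangle\big).$$
By Blaschke's selection theorem, we may assume that the images of the closed unit ball converge in the Hausdorff metric to a compact convex symmetric set $Q$. Define the seminorm
$$|\pi|=\max_{q\in Q}q\cdot\pi=\lim_i\|R_i^*\pi\|.$$
Let $P$ be the orthogonal projection onto the last $\nu$ coordinates, let $\|\cdot\|_2$ be the Euclidean norm, and let $e_1,e_2$ be the first two coordinate vectors.

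Call $(\xi,\pi)$ a *dual pair* if $\xi\in|\pi|Q$ and $\xi\cdot\pi=|\pi|^2$. For such a pair, choose $y^i\in E$ with $\|y^i\|\le|\pi|$ and $R_iy^i\to\xi$. Then $V(y^i,R_i^*\pi)\to0$. By Lemma 2.1 there are $x^i\in E$ and $p^i\in Jx^i$ with
$$R_ix^i\to\xi,\qquad\|p^i-R_i^*\pi\|\to0.\tag{3.9}$$

An *ascent* consists of dual pairs $(\xi_n,\pi_n)$ and numbers $b_n>0$ for $N\le n<M$, together with a vector $\pi_M=r_M\ell$, where $r_M>0$ and $|\ell|=1$. With
$$\gamma_n=(\beta_n\pi_n-\pi_{n+1})/\lambda_n,\qquad\Lambda_n(\xi)=\xi\cdot\gamma_n-b_n,$$
we require the following for $N\le n,k<M$:

(A1) $|\pi_N|<\varepsilon$, $\ 1<\max_{N\le j\le M}|\pi_j|<3$, $\ |\gamma_n|<\varepsilon$, $\ \|P\xi_n\|_2<\varepsilon$, and the third coordinate of $\xi_n$ is $0$;

(A2) $\Lambda_n(\xi_n)>0$, and $\Lambda_n(\xi_n)>\Lambda_k(\xi_n)$ for $k\ne n$;

(A3) there is $z_0\in Q$ with $z_0\cdot\ell=1$, $Pz_0=0$, and $z_0\cdot\gamma_n\le0$ for all these $n$.

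*Step 2: an ascent yields a loop.* We return to the origin along the ray through $\ell$. For $N'>M$, put
$$\eta_n=\eta(1+1/n),\qquad r_{n+1}=\beta_nr_n-\lambda_n\eta_n\qquad(M\le n<N'),$$
where $\eta>0$ is the unique number for which $r_{N'}=0$. Reading the recursion backwards shows that the $r_n$ decrease strictly and that $r_M\ge\eta\sum_{M\le n<N'}\lambda_n$. Hence $\eta\to0$ as $N'\to\infty$.

For the new indices take the dual pairs $\xi_n=r_nz_0$, $\pi_n=r_n\ell$, and put $\pi_{N'}=0$. Then $\gamma_n=\eta_n\ell$. Both $r_n$ and $\eta_n$ decrease strictly. So there is a strictly convex differentiable function $\Phi$ on $[0,\infty)$ with $\Phi(0)=\Phi'(0)=0$ and $\Phi'(r_n)=\eta_n$ for $M\le n<N'$. Put $b_n=r_n\eta_n-\Phi(r_n)>0$.

The function $r\mapsto\Lambda_n(rz_0)$ is the tangent to $\Phi$ at $r_n$, so (A2) holds among the new indices. By (A3), the old functions $\Lambda_k$ are negative at the new points. The new functions are at most $6\eta$ at the old points. So for large $N'$, (A1) and (A2) hold on the whole range $N\le n<N'$.

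Apply (3.9) to each of these finitely many pairs, and define $a_n^i$ and $L_n^i$ by (3.8), with $p^i_{N'}=0$ and the same $b_n$. As $i\to\infty$,
$$\|p_n^i\|\to|\pi_n|,\qquad\|a_n^i-\theta_nu-R_i^*\gamma_n\|\to0,\qquad\langle x_n^i,u\rangle\to0,\qquad L_k^i(x_n^i)\to\Lambda_k(\xi_n).$$
All the inequalities in (A1) and (A2) are strict. Hence (L1) and (L2) hold for large $i$.

*Step 3: an ascent in case (a).* Choose unit vectors $y_i,y_i'\in Y$ with $\|y_i\pm y_i'\|\to2$, and unit functionals $g_i^\pm$ that norm $y_i\pm y_i'$. Put
$$\varphi_i=(g_i^++g_i^-)/2,\qquad\psi_i=(g_i^+-g_i^-)/2.$$
Then $R_iy_i\to e_1$, $R_iy_i'\to e_2$ and $\|s\varphi_i+t\psi_i\|\le\max\{|s|,|t|\}$. Therefore
$$e_1,e_2\in Q,\qquad|se_1+te_2|=\max\{|s|,|t|\}.$$

We work in the plane spanned by $e_1$ and $e_2$. Put $\ell=e_1+e_2$, $z_0=\ell/2$, $c=\varepsilon/2$, and
$$\pi_N=ce_1+\tfrac c2e_2,\qquad\pi_{n+1}=(\beta_n-\kappa\lambda_n)\pi_n+\lambda_nt_nv_n.$$
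Here $v_n\in\{e_1,e_2\}$ is the direction of the smaller coordinate of $\pi_n$.

First let $\kappa=0$. Until $|\pi_n|$ exceeds $1$, choose $t_n\in[c/2,c]$ so that the two coordinates of $\pi_{n+1}$ differ. Each such step changes their sum by at least $\lambda_n(c/2-2\theta_n)$. Since $\theta_n\to0$ and $\sum\lambda_n=\infty$, we reach an index with $1<|\pi_n|<2$.

From that index on, take $t_n=\min\{c,\beta_nD_n/\lambda_n\}$, where $D_n>0$ is the gap between the two coordinates. Then $|\pi_n|$ decreases and $D_{n+1}=(\beta_nD_n-c\lambda_n)_+$. So there is a first $M$ with $D_M=0$, and $\pi_M$ is a positive multiple of $\ell$.

Now keep $M$, all the $v_n$, and the $t_n$ with $n<M-1$. Take $\kappa>0$ small, and adjust $t_{M-1}$ so that $\pi_M$ remains a multiple of $\ell$. Everything depends continuously on $\kappa$. So the coordinates remain positive and keep their order for $n<M$, and $1<\max|\pi_n|<2$ persists. For $n<M$, the larger coordinate $|\pi_n|$ is a polynomial in $\kappa$ of degree exactly $n-N$. These numbers are therefore pairwise distinct for all small $\kappa>0$.

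Put $\xi_n=|\pi_n|(\ell-v_n)$ and $b_n=\kappa|\pi_n|^2/2$. Then $(\xi_n,\pi_n)$ is a dual pair, $P\xi_n=0$, and $\gamma_n=\kappa\pi_n-t_nv_n$. Since $\xi_n\cdot v_n=0$ and $\xi_n\cdot v_k\ge0$,
$$\Lambda_n(\xi_n)=\tfrac\kappa2|\pi_n|^2,\qquad\Lambda_k(\xi_n)\le\tfrac\kappa2|\pi_n|^2-\tfrac\kappa2(|\pi_n|-|\pi_k|)^2.$$
This proves (A2). For small $\kappa$ we also have $|\gamma_n|\le2\kappa+t_n<\varepsilon$ and $z_0\cdot\gamma_n\le2\kappa-t_n/2<0$. So (A1) and (A3) hold.

*Step 4: an ascent in case (b).* Choose unit vectors $y_i,y_i'\in Y$ with $\|y_i+y_i'\|\to2$ and $\inf\|y_i-y_i'\|>0$. Let $\varphi_i$ and $\psi_i$ be unit functionals that norm $y_i+y_i'$ and $y_i'-y_i$ respectively. Passing to a subsequence, assume $R_iy_i\to z$ and $R_iy_i'\to z'$. Put
$$\ell=e_1,\qquad S=\{q\in Q:q\cdot\ell=1\}.$$
Then $|\ell|=1$, the points $z,z'$ are distinct elements of $S$, and $Pz=Pz'=0$. Choose $m_0$ with $z\cdot m_0=0$ and $z'\cdot m_0=2$. Since $u=0$, the third coordinate vanishes on $Q$.

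We first find dual pairs $(\xi,\pi)$ with $\pi$ near $\ell$ and $P\xi$ small. Let $G$ be the linear span of the symmetric convex set $P(S)\cap(-P(S))$. For some $\delta>0$, the set $P(S)$ contains $\{w\in G:\|w\|_2\le\delta\}$. Also, $0$ is an extreme point of $P(S)\cap G^\perp$: if $\pm y$ both lie in this set, then $y\in G\cap G^\perp$.

Hence $0$ is not in the convex hull of the compact set $\{y\in P(S)\cap G^\perp:\|y\|_2\ge\varepsilon/2\}$. By separation, there is $v=Pv$ with $y\cdot v\le-1$ on this set. Put $m=m_0+|m_0|v$. Then $z\cdot m=0$, $z'\cdot m=2$, and
$$q\in S\cap G^\perp,\quad q\cdot m>0\quad\Longrightarrow\quad\|Pq\|_2<\varepsilon/2.\tag{3.10}$$

For $s>0$, let $\mu(s)=\inf_{w\in G}|\ell+sm+w|$. This function is continuous. Testing with $z'$, and taking $w=0$, gives
$$1+2s\le\mu(s)\le1+s|m|.$$
For $0\ne w\in G$, testing with a point $q\in S$ such that $Pq=\delta w/\|w\|_2$ gives
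$$|\ell+sm+w|\ge1-s|m|+\delta\|w\|_2.$$
So the infimum is attained at some $w(s)\in G$, and
$$\|w(s)\|_2\le2s|m|/\delta.\tag{3.11}$$

By the optimality condition for this minimization, the compact convex set
$$Z(s)=\{q\in Q\cap G^\perp:q\cdot(\ell+sm)=\mu(s)\}$$
is nonempty. For $q\in Z(s)$, the pair $(\mu(s)q,\ \ell+sm+w(s))$ is a dual pair. Since $q\cdot\ell\le1$, we have $q\cdot m\ge2$. Also $q\cdot\ell\ge1-s|m|$. By (3.10) and compactness, there is $s_0\in(0,1)$ such that, with $h=m-\ell$,
$$\mu(s)<2,\qquad\|Pq\|_2<\varepsilon/2,\qquad1\le\mu(s)\,q\cdot h\le2|h|\qquad(0<s\le s_0,\ q\in Z(s)).\tag{3.12}$$

Since $\inf\beta_n>0$, we may take $c>0$ so small that $2|h|c\lambda_n/\beta_n\le s_0$ for all $n$. The set-valued map
$$s\mapsto\{c\lambda_n\beta_n^{-1}\mu(s)\,q\cdot h:\ q\in Z(s)\}$$
has a closed graph and nonempty convex values. By (3.12), it maps the interval $[c\lambda_n/\beta_n,\ 2|h|c\lambda_n/\beta_n]$ into itself. Kakutani's fixed point theorem gives $s_n$ in this interval and $q_n\in Z(s_n)$ with
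$$\beta_ns_n=c\lambda_n\mu(s_n)\,q_n\cdot h.\tag{3.13}$$

Call $n\ge N$ *even* or *odd* according to the parity of $n-N$. Put $r_N=\varepsilon/2$ and, for small $\kappa\ge0$,
$$\begin{array}{llll}
n\text{ even:}&\pi_n=r_n\ell,&\xi_n=r_nz,&r_{n+1}=(\beta_n-\kappa\lambda_n)r_n;\\[2pt]
n\text{ odd:}&\pi_n=r_n\big(\ell+s_nm+w(s_n)\big),&\xi_n=r_n\mu(s_n)q_n,&r_{n+1}=\beta_n(1+s_n)r_n.
\end{array}$$
These are dual pairs. For odd $n$, write $h_n=\xi_n\cdot h>0$. Using (3.13), we find
$$\gamma_n=\begin{cases}\kappa r_n\ell-r_{n+1}\big(s_{n+1}m+w(s_{n+1})\big)/\lambda_n,&n\text{ even},\\ c\,h_nh+\beta_nr_nw(s_n)/\lambda_n,&n\text{ odd}.\end{cases}$$
By (3.11), the upper bound on $s_n$, and the bound on $\lambda_{n+1}/\lambda_n$, we have $|\gamma_n|\le(\kappa+Cc)r_n$, where $C$ does not depend on $c$, $\kappa$ or $n$. Fix $c$ so that also $Cc<\varepsilon$.

Let $\kappa=0$. Since $\alpha_n+\alpha_{n+1}=o(\lambda_n)$, for large odd $n$ we have
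$$r_{n+2}\ge\beta_{n+1}(\beta_n+c\lambda_n)r_n\ge(1+c\lambda_n/2)r_n.$$
The sum of $\lambda_n$ over odd $n$ diverges, because $\lambda_{n+1}=O(\lambda_n)$. So there is a first even $M$ with $r_M>1$. Then $r_n\le1$ for $n<M$, and $r_M<2$. The $r_n$ are continuous and nonincreasing in $\kappa$ near $0$, so these inequalities persist for small $\kappa>0$. With (3.12), this gives (A1).

The number $r_n$ is a polynomial in $\kappa$ of degree exactly $\lceil(n-N)/2\rceil$, while $s_n$ and $q_n$ do not depend on $\kappa$. So for all small $\kappa>0$, the numbers $r_n$ with even $n<M$ are pairwise distinct, and so are the numbers $h_n$ with odd $n<M$.

Put $b_k=\kappa r_k^2/2$ for even $k$, and $b_k=ch_k^2/2$ for odd $k$. All the $\xi_n$ lie in $G^\perp$. On this subspace, with $t_k=r_{k+1}s_{k+1}/\lambda_k$,
$$\Lambda_k(\xi)=\begin{cases}\frac\kappa2\big[(\xi\cdot\ell)^2-(\xi\cdot\ell-r_k)^2\big]-t_k\,\xi\cdot m,&k\text{ even},\\[2pt] \frac c2\big[(\xi\cdot h)^2-(\xi\cdot h-h_k)^2\big],&k\text{ odd}.\end{cases}$$
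The numbers $t_k$ and $h_k$ have positive limits as $\kappa\to0$. We check (A2).

- Let $n$ be even. Then $\xi_n\cdot m=0$ and $\xi_n\cdot h<0$. So $\Lambda_n(\xi_n)=\kappa r_n^2/2>0$, the other even $k$ give smaller values, and odd $k$ give negative values.
- Let $n$ be odd. Then $\Lambda_n(\xi_n)=ch_n^2/2>0$, and the other odd $k$ give smaller values. Since $\xi_n\cdot m>0$ and $|\xi_n\cdot\ell|<2$, even $k$ give at most $2\kappa$. This is less than $ch_n^2/2$ for small $\kappa$.

Finally, put $z_0=(3z+z')/4$. Then $z_0\in S$ and $Pz_0=0$. We have $z_0\cdot\gamma_k=\kappa r_k-t_k/2$ for even $k$, and $z_0\cdot\gamma_k=-ch_k/2$ for odd $k$. So (A3) holds for small $\kappa$.

*Step 5: joining the loops.* We construct consecutive blocks of indices $I_j=[N_j,N_{j+1})$. Write $a_n^0$ and $L_n^0$ for the data of a block computed with terminal value $0$.

Let $I_0=\{1\}$ and $a_1^0=\beta_1p_1/\lambda_1+\theta_1u$. For both $u=0$ and $u=p_1$ we have $\langle x_1,a_1^0\rangle>|\langle x_1,u\rangle|$. So (L2) holds in $I_0$ for some $b_1>0$.

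Suppose that $I_j$ has been constructed. Choose $\sigma_j>0$ such that, in this block, $b_n\ge10\sigma_j$ and the inequalities (L2) hold with margin $10\sigma_j$. We also require $\sigma_0\le\omega/8$ and $\sigma_j\le\sigma_{j-1}/2$. As the next block take an $(N_{j+1},\varepsilon_{j+1},F_{j+1})$-loop, where
$$\varepsilon_{j+1}=\lambda_{N_{j+1}-1}\,\sigma_j,\qquad F_{j+1}=\{a_k^0:k<N_{j+1}\}.$$

This defines $x_n$, $p_n$ and $b_n$ for all $n$. By (L1), $\liminf\|x_n\|=0$ and $1\le\limsup\|x_n\|\le3$. Define $a_n$ by (3.8) along the whole sequence, and put $L_n=\langle\cdot,a_n\rangle-b_n$. Then $a_n=a_n^0$, except at the last index of each block $I_j$, where $\|a_n-a_n^0\|\le\sigma_j$. Hence
$$\|a_1\|\le\|x_1\|/\lambda_1+\sigma_0,\qquad\|a_n\|\le\theta_n\|u\|+2\sigma_{j-1}\quad(n\in I_j,\ j\ge1).$$
In particular, $a_n\to0$ and $\sup\|a_n\|\le\omega/2$.

Let $n\in I_j$ and $k\in I_i$ with $k\ne n$. Since $\|x_n\|<3$, properties (L1) and (L2) give
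$$L_n(x_n)\ge|\langle x_n,u\rangle|+7\sigma_j,\qquad
L_k(x_n)\le\begin{cases}-6\sigma_i,&i<j,\\ L_n(x_n)-4\sigma_j,&i=j,\\ |\langle x_n,u\rangle|+6\sigma_j,&i>j.\end{cases}\tag{3.14}$$

Let $H_\sigma(t)$ equal $0$ for $t\le-\sigma$, $(t+\sigma)^2/(4\sigma)$ for $|t|\le\sigma$, and $t$ for $t\ge\sigma$. This function is convex, $C^1$ and $1$-Lipschitz, and $H_\sigma(t)\le\max\{t,\sigma\}$. For $k\in I_i$, put $g_k=H_{\sigma_i}\circ L_k$.

Then $g_k(0)=0$, because $b_k\ge10\sigma_i$. By (3.14), $g_n=L_n$ near $x_n$, $g_k(x_n)<g_n(x_n)$ for $k\ne n$, and $g_k(x_n)=0$ when $n$ lies in a later block than $k$.

Lemma 2.5 now gives a convex $C^1$ function $f$, with minimum at $0$ and $\sup\|df\|\le\omega$, such that $df(x_n)=a_n$ for every $n$. By (3.8), and since $J^{-1}$ is single-valued, $\{x_n\}$ is the sequence (3.1) for $A=df$. □

In Theorem 3.6, the starting point and the range of $A$ are as small as we please, and $0$ is a solution. So a smallness restriction that depends only on upper bounds for these data does not restore convergence.

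Call a pair of sequences in $(0,1)$, with $\theta_n\to0$ and $\sum\lambda_n=\infty$, *universal* for $E$ if it has the following property. For every continuous monotone $A:E\to E^*$ with bounded range and a zero, and for all $x_1$, $p_1\in Jx_1$ and $u$, the sequence (3.1) converges strongly to a zero of $A$.

**Corollary 3.7**

*(a) A reflexive Banach space has an equivalent strictly convex norm with a universal pair if and only if it is superreflexive. This remains true if only the anchor $u=p_1$ is considered.*

*(b) Let $E$ be reflexive and strictly convex. Suppose that there are linear isometries $U_k$ of $E$ into itself such that $U_kx\to0$ weakly for every $x$. Then $E$ has a universal pair with nonincreasing steps if and only if $E$ is uniformly convex.*

**Proof.** In both parts, sufficiency follows from Theorem 3.3(b) and Remark 1.

(a) If a universal pair exists, Theorem 3.6(a) yields a closed uniformly non-square subspace of finite codimension. This subspace is superreflexive, and hence so is the whole space.

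(b) If a universal pair with nonincreasing steps exists, Theorem 3.6(b) yields a closed uniformly convex subspace $Y$ of finite codimension. Since $E/Y$ is finite-dimensional, $\operatorname{dist}(U_kx,Y)\to0$ for every $x$. So for any unit vectors $x,x'\in E$, there are unit vectors $y_k,y_k'\in Y$ with $\|y_k\pm y_k'\|\to\|x\pm x'\|$. Therefore $\delta_E(\varepsilon)\ge\delta_Y(\varepsilon/2)>0$ for $0<\varepsilon\le2$. □

**Remark 2** The isometries in (b) exist in $\ell_p(X)$ for $1<p<\infty$: use the shifts. They also exist in every reflexive Köthe function space on $[0,1]$, including reflexive Orlicz and Lorentz spaces. There every functional is an integral, so one can use multiplication by the Rademacher functions.

**Remark 3** We do not decide whether a universal pair can exist for a norm that is not uniformly convex but has a uniformly convex subspace of finite codimension. Nor do we know whether Theorem 3.6(b) holds for arbitrary steps or for $u=p_1$.

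## 4 Application and examples

For a continuous convex function $f:E\to\mathbb R$, the subdifferential $\partial f$ is everywhere defined and maximal monotone. It is bounded if $f$ is bounded on bounded sets [18]. Theorems 3.3 and 3.5 therefore give the following result, which needs neither the differentiability nor the coercivity assumed in [7, Theorem 4.2].

**Theorem 4.1** *Let $f:E\to\mathbb R$ be continuous and convex, and suppose that it attains its minimum. The sequence (3.1) with $A=\partial f$ converges strongly to the minimizer of $V(\cdot,u)$ on $\operatorname{argmin}f$ in each of the following cases:*

*(a) $E$ is uniformly convex, $f$ is bounded on bounded sets, and the parameters satisfy (C1)–(C3) and the smallness restriction of Theorem 3.3(a);*

*(b) $E$ is reflexive and locally uniformly convex, and the parameters are given by (3.5).*

**Example 4.2** Let $E=L_p$ with $1<p<\infty$, and put $r=\max\{2,p\}$. Then $\rho(t)=O(t^{r/(r-1)})$ [14]. So $\lambda_n=(n+1)^{-a}$ and $\theta_n=(n+1)^{-b}$ satisfy (C1)–(C3) whenever
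$$0<b<\frac a{r-1},\qquad a+b\le1.$$
For $p\ge2$, the range obtained in [7, Example 4.3] is $0<b<a/p$, $a+b<1/p$. For $p=3$, that range forces $b<1/12$, whereas every $b\in(0,1/3)$ is now available.

**Example 4.3** Let $E$ be the $\ell_2$-sum of the planes $(\mathbb R^2,\|\cdot\|_{1+1/k})$, $k\ge1$. This space is smooth, isomorphic to $\ell_2$, and locally uniformly convex [15].

The coordinate vectors $y_k,y_k'$ of the $k$-th plane tend weakly to $0$, and $\|y_k\pm y_k'\|\to2$. Their distance to any closed subspace of finite codimension tends to $0$, so no such subspace is uniformly non-square.

By Theorem 3.6(a), every prescribed choice of parameters that satisfies (i) makes (1.1) diverge for some starting point and some Lipschitz convex $C^1$ function with a minimizer. By Theorem 4.1(b), the same recursion with rule (3.5) converges for every continuous convex function on $E$ that has a minimizer.
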